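\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Eigenvalue Distribution for Jacobians\\ of Deep Neural Networks:\\ Structured and Deterministic Orthogonal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the singular values of the input-output Jacobian of a wide network with orthogonal weights. For Haar distributed weights and fixed depth, Pastur and Collins--Hayase proved that the squared singular values follow a free multiplicative convolution. We determine what is required of the weights, in terms of $\kappa(W)=n^{-1}\sum_{i,j}W_{ij}^4$. First, let each weight matrix be an arbitrary orthogonal matrix with randomly signed and permuted columns. Then the formula holds as soon as $\kappa\to0$, however slowly. For nonlinearities such as $\tanh$ it holds with probability 1 in the Kolmogorov distance, simultaneously for all depths. Second, for centered activations and a random input, the formula holds at any fixed depth for deterministic weights, provided that $\kappa\to0$ for all products of consecutive weight matrices. Beyond the first layer, the fixed-depth conditions are also necessary.
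\end{abstract}

\section{Introduction}

A fully connected neural network of width $n$ and depth $L$ transforms an input $x^0\in\mathbb R^n$ by the recurrence
\begin{equation}\label{rec}
z^l=W^lx^{l-1},\qquad y^l=z^l+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad l=1,\dots,L.
\end{equation}
Here $W^l$ are the $n\times n$ \emph{weight} matrices, $b^l$ are the \emph{biases} and $\varphi$ is the \emph{nonlinearity}. All weight matrices in this paper are orthogonal; a scalar gain can be included in $\varphi$. The propagation of gradients through the network is governed by the Jacobian
\begin{equation}\label{jac}
J_n^L=D^LW^L\cdots D^1W^1,\qquad D^l=\diag\{\varphi'(y_j^l)\}_{j=1}^n .
\end{equation}
Put $M_n^L=J_n^L(J_n^L)^T$ and $K_n^l=(D^l)^2$. The \emph{Normalized Counting Measure} (NCM) $\nu_A$ of a symmetric $n\times n$ matrix $A$ gives mass $1/n$ to each of its eigenvalues.

Pennington, Schoenholz and Ganguli \cite{PSG} predicted that for untrained networks $\nu_{M_n^L}$ tends, as $n\to\infty$, to the free multiplicative convolution
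\begin{equation}\label{free}
\nu_{M^L}=\nu_{K^L}\boxtimes\cdots\boxtimes\nu_{K^1},
\end{equation}
with the explicit factors (\ref{nuK}) below. This does not follow directly from the classical theorems on asymptotic freeness, since $D^l$ is a function of the weights. The prediction was proved for Gaussian weights in \cite{Pa20,Ya}, for weights with i.i.d.\ entries in \cite{PS}, and for Haar distributed orthogonal weights by Pastur \cite[Theorem 2.1]{Pa22} and by Collins and Hayase \cite{CH}. The stability of Jacobians with sparse or weakly correlated weights is studied in \cite{Da}.

Both proofs in the orthogonal case use the invariance of the Haar measure under the rotations that fix $x^{l-1}$. They therefore do not apply to the orthogonal matrices that are cheap to store and to multiply by, such as Hadamard, cosine, butterfly and sparse matrices. We treat all of these. The relevant characteristic of a matrix is
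\begin{equation}\label{kappa}
\kappa(A)=n^{-1}\sum_{i,j=1}^nA_{ij}^4 .
\end{equation}
For an orthogonal matrix it lies between $1/n$ and $1$, and its Haar average is $3/(n+2)$. We prove the following.

\smallskip
(i) The Haar measure can be replaced by a random signed permutation of the columns of any orthogonal matrix with $\kappa\to0$. For a class of nonlinearities containing $\tanh$, formula (\ref{free}) then holds uniformly over all $L\ge1$, with no relation between $L$, $n$ and $\kappa$ (Theorem \ref{t:main}).

\smallskip
(ii) If the activations are centered and the input is random, then at fixed depth the weights need not be random at all, and they may be the same in every layer. It suffices that $\kappa(W^l\cdots W^k)\to0$ for $k\le l$ (Theorem \ref{t:det}).

\smallskip
(iii) Each of these fixed-depth conditions that does not involve $W^1$ is necessary (Theorem \ref{t:nec}). For a Gaussian input, nothing is required of $W^1$.

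\smallskip
Three lines of earlier work are close to ours. Structured matrices are known to produce freeness between matrices that are \emph{independent} of them. See \cite{TCSV} for the Fourier matrix, \cite{AF} for randomly signed and permuted matrices with entries of order $n^{-1/2}$, and \cite{Au} for general permutation invariant matrices.

Next, a bounded number of steps of a nonlinear iteration has universal behavior for sign and permutation invariant matrices \cite{DLS,WZF} and, for polynomial iterations, for certain deterministic matrices \cite{GJKP}. These works assume entries of size $n^{-1/2+o(1)}$. We take from them and from \cite{BLM} the scheme of approximating by polynomials and expanding in graphs. As in \cite{Au,GJKP}, the graph sums are controlled by the bound of Mingo and Speicher \cite{MS12}.

Finally, estimates for arbitrarily long products of independent matrices with i.i.d.\ entries are given in \cite{HP,HJ}. We follow \cite{Ne,HP} in comparing singular values with the growth of the volume of a frame. The large depth limit (\ref{lyap}) below is the law found for products of free operators in \cite{Ka,Tu,HM}.

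The step that gives access to unbounded depth is Theorem \ref{t:ind}. It shows that one structured layer acts freely on an \emph{arbitrary} matrix, however that matrix is related to the incoming signal. The errors made in different layers can then be averaged rather than compounded. Our results are qualitative: we do not obtain a rate of convergence.

Section 2 states the three theorems and proves them using two auxiliary theorems. These are proved in Section 3, together with the lemmas that they need.

\section{Main Results and their Proofs}

We write $\tr=n^{-1}\mathrm{Tr}$ and $|x|_n^2=n^{-1}\sum_jx_j^2$. Functions act on vectors coordinatewise, and $C$ denotes constants independent of $n$. The Kolmogorov distance $d_K$ is the uniform distance between distribution functions. A sequence of vectors $x\in\mathbb R^n$ is called \emph{regular} if
\begin{equation}\label{reg}
\lim_{A\to\infty}\limsup_{n\to\infty}\ n^{-1}\sum_jx_j^2\,\one_{|x_j|>A}=0 .
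\end{equation}
Throughout this section we assume the following.

\smallskip
(a) $\varphi\not\equiv0$ is Lipschitz with constant $\Phi_1$. The function $\varphi'$ in (\ref{jac}) is a Borel version of its derivative, bounded by $\Phi_1$ and continuous at Lebesgue almost every point.

\smallskip
(b) The biases $b^l_j$, $j,l\ge1$, are independent copies of a random variable $b$ with $\E b^8<\infty$. The case $b=0$ is allowed.

\smallskip
Let $\gamma$ be a standard Gaussian variable independent of $b$. Given $r_0>0$, define
\begin{equation}\label{nuK}
\begin{gathered}
Y(r)=\sqrt r\,\gamma+b,\qquad V(r)=\E\varphi(Y(r))^2,\qquad r_l=V(r_{l-1}),\\
Y^l=Y(r_{l-1}),\qquad \nu_{K^l}=\text{the law of }\varphi'(Y^l)^2 .
\end{gathered}
\end{equation}
All $r_l$ are positive, so every $Y^l$ has a density. For Gaussian biases of variance $\sigma_b^2$, the parameter $q^l$ in the closing remark of \cite{Pa22} is $r_l+\sigma_b^2$. The measure $\nu_{M^L}$ is defined by (\ref{free}), and $S_\nu$ denotes the $S$-transform of $\nu$, see (\ref{S}).

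\begin{theorem}\label{t:main}
Let $W^l=H_n^l\Pi_n^l$, where the $H_n^l$ are deterministic orthogonal matrices and the $\Pi_n^l$ are uniformly distributed signed permutation matrices. Assume that the sequences $\{\Pi^l_n\}_n$, $l\ge1$, are independent of each other and of the biases. Let the input be deterministic and regular, with $|x^0|_n^2\to r_0>0$.

\smallskip
(i) If $L$ is fixed and $\kappa(H_n^l)\to0$ for $l\le L$, then $\nu_{M_n^L}\to\nu_{M^L}$ weakly with probability 1.

\smallskip
(ii) Assume in addition that $\varphi\in C^1$, that $|\varphi|\le\Phi_0$, that the level sets of $\varphi'$ have Lebesgue measure zero, and that
\begin{equation}\label{logphi}
\big|\log|\varphi'(y)|\big|\le C(1+y^2).
\end{equation}
Assume also that the iterates of $V$ converge uniformly on $[0,\Phi_0^2]$ to a constant $r_*>0$. If
\begin{equation}\label{kbar}
\bar\kappa_n:=\sup_{L\ge1}\frac1L\sum_{l=1}^L\kappa(H^l_n)\to0,
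\end{equation}
then with probability 1
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_{L\ge1}\ d_K\big(\nu_{M_n^L},\,\nu_{K^L}\boxtimes\cdots\boxtimes\nu_{K^1}\big)=0 .
\end{equation}
Moreover, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M_n^L$ and let $\nu_*$ be the law of $\varphi'(Y(r_*))^2$. Then with probability 1
\begin{equation}\label{lyap}
\lim_{\min(n,L)\to\infty}\lambda_{\lceil un\rceil}^{1/L}=1/S_{\nu_*}(-u),\qquad 0<u<1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{t:det}
Let $L$ be fixed and let the $W^l=W^l_n$ be deterministic orthogonal matrices such that
\begin{equation}\label{prod}
\kappa(W^lW^{l-1}\cdots W^k)\to0,\qquad 1\le k\le l\le L .
\end{equation}
Let $x^0$ consist of the first $n$ terms of an i.i.d.\ sequence with mean zero and variance $r_0>0$, independent of the biases. Assume that $\E\varphi(Y^l)=0$ for $l<L$, as is the case for odd $\varphi$ and symmetric $b$. Then $\nu_{M_n^L}\to\nu_{M^L}$ weakly with probability 1. If the input is Gaussian, then (\ref{prod}) is needed only for $k\ge2$.
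\end{theorem}

\begin{theorem}\label{t:nec}
Take the weights and the input as in either of the above theorems, but with no assumption on $\kappa$. Let $b$ be Gaussian with mean zero and positive variance. Suppose that
\[
\limsup_{n\to\infty}\E\,\kappa(W^l\cdots W^k)>0\quad\text{for some }2\le k\le l\le L .
\]
Then for every sufficiently small $a>0$, the network with nonlinearity $a\tanh$ and input $ax^0$ violates (\ref{free}): $\nu_{M_n^L}$ does not converge to $\nu_{M^L}$, even in probability.
\end{theorem}

\begin{remark}
(i) \emph{Sharpness.} We have $\kappa(H\Pi)=\kappa(H)$. Hence Theorem \ref{t:nec} with $k=l$ shows that the conditions on $H^2_n,\dots,H^L_n$ in Theorem \ref{t:main}(i) are necessary for its conclusion to hold for all nonlinearities and inputs. In the same sense, (\ref{prod}) for $k\ge2$ is necessary and sufficient for deterministic weights and Gaussian input.

(ii) \emph{Nonlinearities.} Part (i) of Theorem \ref{t:main} covers ReLU. Part (ii) covers $a\tanh$, $a\,\mathrm{erf}$ and $a\arctan$ for every $a>0$, with centered Gaussian biases of any variance $\sigma_b^2>0$. Indeed, in these cases $V$ is increasing and $V(r)/(r+\sigma_b^2)$ is decreasing. So $V(r)/r$ is strictly decreasing and the fixed point is unique. The monotone orbits of $0$ and $\Phi_0^2$ converge to it, and they enclose all other orbits.

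Some lower bound on $|\varphi'|$ is needed in (\ref{unif}). Suppose that $\varphi$ is bounded and nonconstant, $\varphi'$ vanishes on an interval, and the biases are Gaussian. Then for each $n$ some $D^l$ is zero with probability 1. On the other hand, $\nu_{M^L}(\{0\})$ stays away from 1 by Proposition \ref{p:facts}(v).

(iii) \emph{Sparse weights.} A block diagonal matrix with normalized $d\times d$ Hadamard blocks has $\kappa=1/d$. Thus (\ref{unif}) holds with $d$ nonzero weights per neuron, where $d\to\infty$ arbitrarily slowly. Bounded $d$ does not suffice, since an orthogonal matrix with at most $dn$ nonzero entries has $\kappa\ge1/d$.

(iv) \emph{Equal weights in all layers.} Let $n=2^m$ and let every $W^l$ equal the $m$th tensor power $W$ of the plane rotation by $\alpha$. Then $\kappa(W^k)=(1-\frac12\sin^22k\alpha)^m$ for the $k$th power of $W$. Take the input to be Gaussian. If $\alpha/\pi$ is irrational, Theorem \ref{t:det} applies at every depth. If $\alpha=\pi/(2N)$, it applies for $L\le N$, while Theorem \ref{t:nec} applies for $L>N$.

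(v) \emph{Haar weights.} By conditioning, the $H^l_n$ may be random and independent of everything else. For independent Haar matrices $\E\kappa^2=O(n^{-2})$. Doob's inequality for averages gives $\E\bar\kappa_n^2=O(n^{-2})$, so (\ref{kbar}) holds with probability 1. The $\Pi_n^l$ may be restricted to have determinant 1, since this at most doubles the probability in (\ref{fast}), the only property of $\Pi_n^l$ used below. Regularity of $x^0$ is then achieved by a rotation. In this way the Haar weights on $SO(n)$ of \cite{Pa22} are included.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) We show by induction on $l$ that, with probability 1, $x^l$ is regular, $|x^l|_n^2\to r_l$ and $\nu_{M_n^l}\to\nu_{M^l}$. We start from $M_n^0=I$ and $\nu_{M^0}=\delta_1$, and use
\[
M_n^l=D^lW^lM_n^{l-1}(W^l)^TD^l,\qquad \|M_n^{l-1}\|\le\Phi_1^{2(l-1)} .
\]
Fix a realization of the first $l-1$ layers for which the claim holds. Theorem \ref{t:ind} and the Borel--Cantelli lemma give $\nu_{M^l_n}\to\nu_{K^l}\boxtimes\nu_{M^{l-1}}$.

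The same theorem with $R=I$, applied with and without biases, shows that the empirical laws of the coordinates of $y^l$ and $z^l$ converge to the laws of $Y^l$ and $\sqrt{r_{l-1}}\gamma$. Since also $|z^l|_n^2=|x^{l-1}|^2_n\to r_{l-1}$, the vector $z^l$ is regular. So is $b^l$, by the law of large numbers, and hence so are $y^l$ and $x^l=\varphi(y^l)$. Weak convergence and regularity give $|x^l|_n^2\to r_l$. The Fubini theorem completes the induction.

\medskip
(ii) Fix a rational $t\in(0,1)$ and put $k=\lfloor tn\rfloor$. Our main task is to prove that, with probability 1,
\begin{equation}\label{partial}
\lim_{\min(n,L)\to\infty}\frac1{nL}\sum_{i=1}^k\log\lambda_i=F(t):=-\int_0^t\log S_{\nu_*}(-u)\,du .
\end{equation}
In this part of the proof the constants are also independent of $L$.

\emph{Step 1: reduction to a sum over layers.} Let $\Xi$ be an auxiliary $n\times k$ matrix with i.i.d.\ $N(0,1/n)$ entries, independent of the network. Note that $J_n^l$ is invertible by (\ref{logphi}). Let the columns of $Q_l$ be the Gram--Schmidt orthonormalization of those of $J_n^l\Xi$, where $J_n^0=I$, and set
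\[
\zeta_l=n^{-1}\log\det\big(Q_{l-1}^T(W^l)^TK_n^lW^lQ_{l-1}\big).
\]
With $J=J^L_n$, the product of these determinants telescopes:
\[
\exp\Big(n\sum_{l\le L}\zeta_l\Big)=\frac{\det(\Xi^TJ^TJ\Xi)}{\det(\Xi^T\Xi)} .
\]
Let the columns of $Z$ be orthonormal eigenvectors of $J^TJ$ for $\lambda_1,\dots,\lambda_k$. Then
\[
\lambda_1\cdots\lambda_k\det(Z^T\Xi)^2\le\det(\Xi^TJ^TJ\Xi)\le\lambda_1\cdots\lambda_k\det(\Xi^T\Xi).
\]
Hadamard's inequality gives $\E\det(\Xi^T\Xi)\le1$. The variable $\det(Z^T\Xi)^2$ is distributed as a product of independent variables $\chi_i^2/n$, $i\le k$. Therefore
\[
\E|\det(Z^T\Xi)|^{-1/2}\le C^k(n^k/k!)^{1/4}\le e^{Cn}.
\]
By Markov's inequality, outside an event of probability $2e^{-n\sqrt L}$,
\begin{equation}\label{frame}
\Big|\frac1{nL}\sum_{i\le k}\log\lambda_i-\frac1L\sum_{l\le L}\zeta_l\Big|\le CL^{-1/2}.
\end{equation}
With probability 1 this holds for all but finitely many pairs $(n,L)$.

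\emph{Step 2: truncation.} Fix $\eta>0$. Let $h_A$ be a continuous function with $0\le h_A(z)\le z^2\one_{|z|\le A}$ and $h_A(z)=z^2$ for $|z|\le A/2$. Choose $A\ge1$ so that $\E b^2\one_{|b|>A}\le\eta$ and
\begin{equation}\label{hA}
r-\E h_A(\sqrt r\gamma)\le\eta/2\quad\text{for all } r\le\max(\Phi_0^2,\sup_n|x^0|_n^2).
\end{equation}
For $0<\eps\le1$, define $\zeta_l^\eps$ as $\zeta_l$ with $K=K_n^l$ replaced by $K_\eps=\max(K,\eps)$. Put $Q=W^lQ_{l-1}$. The ratio $\det(Q^TK_\eps Q)/\det(Q^TKQ)$ is the determinant of a compression of $K^{-1}K_\eps\ge I$. By interlacing, it lies between $1$ and $\det(K^{-1}K_\eps)$.

Let $\eps\le\min_{|y|\le2A}\varphi'(y)^2$. Then only the coordinates with $|y^l_j|>2A$ contribute to the last determinant, and (\ref{logphi}) gives
\begin{equation}\label{trunc}
0\le\zeta^\eps_l-\zeta_l\le \frac{C_0}n\sum_j\Big((z_j^l)^2\one_{|z^l_j|>A}+(b_j^l)^2\one_{|b^l_j|>A}\Big),
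\end{equation}
where $C_0$ depends only on $\varphi$.

Let $F_\eps(r)$ be the expression defining $F(t)$, with $\nu_*$ replaced by the law of $\max(\varphi'(Y(r))^2,\eps)$. By Lemma \ref{l:S}(i) and bounded convergence, $F_\eps$ is continuous in $r$ and $F_\eps(r_*)\to F(t)$ as $\eps\to0$. Fix $\eps$ so small that (\ref{trunc}) holds and $|F_\eps(r_*)-F(t)|\le\eta$.

The assumption on the iterates of $V$ and the uniform continuity of $V$ now provide $m$ and $\eta'>0$ with the following property:
\begin{equation}\label{orbit}
\rho_0,\dots,\rho_m\in[0,\Phi_0^2],\quad \max_i|\rho_i-V(\rho_{i-1})|\le\eta'\quad\Longrightarrow\quad|F_\eps(\rho_m)-F_\eps(r_*)|\le\eta .
\end{equation}

\emph{Step 3: most layers are good.} Call the layer $l$ \emph{good} if
\begin{equation}\label{good}
\big||x^l|_n^2-V(|x^{l-1}|_n^2)\big|\le\eta',\qquad
\big|\zeta_l^\eps-F_\eps(|x^{l-1}|_n^2)\big|\le\eta,\qquad
\frac1n\sum_j(z_j^l)^2\one_{|z_j^l|>A}\le\eta ,
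\end{equation}
and \emph{bad} otherwise. Given $\Xi$ and the preceding layers, the probability of being bad depends only on $(H,x,Q)=(H_n^l,x^{l-1},Q_{l-1})$. Let $p_n$ be its supremum over all $Q$, all $H$ with $\kappa(H)\le\bar\kappa_n^{1/2}$, and all $x\in\{x^0\}\cup[-\Phi_0,\Phi_0]^n$. We claim that $p_n=O(n^{-2})$.

If not, there is a sequence of triples along which $n^2$ times this probability tends to infinity and $|x|_n^2$ converges. The vectors $x$ are regular, so Theorem \ref{t:ind} applies. We use it once for each inequality in (\ref{good}).
\begin{itemize}
\item For the first, take $\psi=\varphi$, $R=I$ and $f(\lambda)=\lambda$.
\item For the second, take $\psi=\max(|\varphi'|,\sqrt\eps)$, $R=QQ^T$, and a continuous $f$ with $f(0)=0$ and $f=\log$ on $[\eps,\infty)$. Then $\tr f(M)=\zeta_l^\eps$, and Lemma \ref{l:S}(ii) identifies the limit.
\item For the third, take zero biases, $\psi=h_A^{1/2}$, $R=I$ and $f(\lambda)=\lambda$, and use (\ref{hA}) and $|z^l|_n=|x|_n$.
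\end{itemize}
Each inequality thus fails with probability $O(n^{-2})$. This contradiction proves the claim.

The layers with $\kappa(H_n^l)>\bar\kappa_n^{1/2}$ make up a fraction at most $\bar\kappa_n^{1/2}$ of $\{1,\dots,L\}$, for every $L$. Fix $\theta\in(0,1)$. The probability that, for some $L$, at least $\theta L$ of the remaining layers $l\le L$ are bad is at most
\[
\sum_{L\ge1}\binom L{\lceil\theta L\rceil}p_n^{\lceil\theta L\rceil}\le\sum_{L\ge1}(ep_n/\theta)^{\lceil\theta L\rceil}=O(n^{-2}).
\]
Hence, with probability 1,
\begin{equation}\label{fewbad}
\sup_{L\ge1}L^{-1}\#\{l\le L:\ l\text{ is bad}\}\to0,\qquad n\to\infty .
\end{equation}

\emph{Step 4: averaging.} If $l\ge m+2$ and the layers $l-m,\dots,l$ are good, then (\ref{orbit}) and (\ref{good}) give $|\zeta_l^\eps-F(t)|\le3\eta$. By (\ref{fewbad}), the fraction of the other $l\le L$ tends to zero as $\min(n,L)\to\infty$. Their contribution is negligible, since $\zeta_l^\eps$ and $|z^l|_n$ are uniformly bounded.

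The average of $(b_j^l)^2\one_{|b_j^l|>A}$ over $j\le n$ and $l\le L$ has fourth central moment $O((nL)^{-2})$, which is summable in $(n,L)$. So with probability 1 this average tends to its mean, which is at most $\eta$. Together with (\ref{trunc}), this gives
\[
\limsup_{\min(n,L)\to\infty}\Big|\frac1L\sum_{l\le L}\zeta_l-F(t)\Big|\le(3+2C_0)\eta .
\]
Letting $\eta\to0$ along a sequence and using (\ref{frame}), we obtain (\ref{partial}).

\emph{Step 5: conclusion.} With probability 1, (\ref{partial}) holds for all rational $t$. The $\lambda_i$ decrease, so $L^{-1}\log\lambda_{\lceil un\rceil}$ is asymptotically enclosed between the difference quotients of $F$ to the right and to the left of $u$. Since $F\in C^1$, this proves (\ref{lyap}).

By Lemma \ref{l:S}(i), the limit in (\ref{lyap}) is strictly decreasing in $u$. So the NCM of $(M_n^L)^{1/L}$ converges to a measure without atoms, and the convergence holds in $d_K$. The distance $d_K$ is invariant under $\lambda\mapsto\lambda^{1/L}$. Thus for every $\eta>0$ there is a random $N$ such that
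\[
d_K(\nu_{M_n^L},\nu_{M_{n'}^L})\le\eta,\qquad n,n',L\ge N .
\]
For fixed $L$, part (i) applies because $\kappa(H_n^l)\le l\bar\kappa_n$. The $\nu_{K^l}$ have no atoms, so $\nu_{M^L}$ has none, by Proposition \ref{p:facts}(v). Hence $d_K(\nu_{M_n^L},\nu_{M^L})\to0$ for each $L$. This settles the finitely many $L<N$. Letting $n'\to\infty$ above gives $d_K(\nu_{M_n^L},\nu_{M^L})\le\eta$ for all $n,L\ge N$, and (\ref{unif}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
Put $U_0=I$ and $U_l=W^l\cdots W^1$, and write
\begin{equation}\label{bracket}
[X]_l=U_l^T\diag(X)U_l,\qquad X\in\mathbb R^n .
\end{equation}
Then $J_n^L=U_L[\varphi'(y^L)]_L\cdots[\varphi'(y^1)]_1$. If $d_1,\dots,d_L$ are free bounded self-adjoint variables, the law of $d_L\cdots d_1d_1\cdots d_L$ is the $\boxtimes$-product of the laws of the $d_l^2$. Let $\tau$ be a trace under which $Y^1,\dots,Y^L$ have their given laws and are free. It suffices to show that, with probability 1,
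\begin{equation}\label{words}
\tr\prod_{a=1}^p[g_a(y^{l_a})]_{l_a}\to\tau\Big(\prod_{a=1}^pg_a(Y^{l_a})\Big)
\end{equation}
for bounded, almost everywhere continuous $g_a$. The right side is a fixed polynomial in expectations of products of those $g_a(Y^{l_a})$ that belong to one layer. It is therefore continuous under $L^p$ perturbations of these variables.

Fix $\eta>0$. We approximate the network by the polynomial network of Theorem \ref{t:poly}. Truncate and recenter the input coordinates, and truncate the biases, with $L^2$ errors at most $\eta$. A Gaussian input is left unchanged. Then choose $P_1,P_2,\dots$ successively so that $\|(P_l-\varphi)(\tilde Y^l)\|_{L^2}\le\eta$. This is possible because $\tilde Y^l$ depends only on the earlier choices and has exponential moments, so that polynomials are dense in each $L^p$ of its law.

Put $e_l=\|Y^l-\tilde Y^l\|_{L^2}$, using the same $\gamma$ and $b$ in both variables. For $l<L$ we have $\E\varphi(Y^l)=0$, and hence
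\[
|\E P_l(\tilde Y^l)|\le\eta+\Phi_1e_l,\qquad |\sqrt{r_l}-\sqrt{\tilde r_l}|\le\eta+\Phi_1e_l .
\]
So $e_1\le2\eta$ and $e_{l+1}\le2\eta+\Phi_1e_l$, which gives $e_l\le C\eta$ with $C=C(L,\Phi_1)$. Next,
\[
|x^l-\tilde x^l|_n\le\Phi_1|y^l-\tilde y^l|_n+|(\varphi-P_l)(\tilde y^l)|_n+|\E P_l(\tilde y^l)|_n .
\]
By Theorem \ref{t:poly}, the empirical law of $\tilde y^l$ converges with all moments to that of $\tilde Y^l$, and the last two terms have limits at most $\eta$ and $C\eta$. Also $|y^{l+1}-\tilde y^{l+1}|_n\le|x^l-\tilde x^l|_n+|b^{l+1}-\tilde b^{l+1}|_n$. By induction and the law of large numbers,
\begin{equation}\label{close}
\limsup_n|y^l-\tilde y^l|_n\le C\eta,\qquad l\le L,
\end{equation}
with probability 1, where $C$ does not depend on $\eta$.

Theorem \ref{t:poly} gives (\ref{words}) for $(\tilde y,\tilde Y)$ and polynomial $g_a$. H\"older's inequality for Schatten norms and the density of polynomials extend this to bounded Lipschitz $g_a$. For such $g_a$, the passage to $(y,Y)$ changes both sides by $O(\eta)$ in the limit, by (\ref{close}). Letting $\eta\to0$, we obtain (\ref{words}) for bounded Lipschitz functions.

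Finally, a bounded, almost everywhere continuous $g$ lies between uniformly bounded Lipschitz functions $g_-\le g\le g_+$ with $\E(g_+-g_-)(Y^l)$ arbitrarily small. Replacing $g$ by $g_+$ changes the trace by at most $Cn^{-1}\sum_j(g_+-g_-)(y^l_j)$, which tends to $C\,\E(g_+-g_-)(Y^l)$. This proves (\ref{words}) in general.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nec}]
Let $c^2=\E\tanh'(b)^2$. Define $\hat M^s$ as $M_n^s$, but with the independent diagonal matrices $\hat D^s=\diag(\tanh'(b^s))/c$. Their entries have mean $\mu>0$, and the squares of their entries have mean 1 and variance $v>0$.

We first condition on the weights. Put $B^s=W^s\hat M^{s-1}(W^s)^T$. By induction $\E\hat M^s=\E B^s=I$. Averaging over $\hat D^s$ gives
\[
\E\tr(\hat M^s)^2=\E\tr(\hat M^{s-1})^2+\frac vn\sum_i\big(1+\Var B^s_{ii}\big).
\]
Write $B^l=T\hat M^{k-1}T^T$ with $T=W^l\hat D^{l-1}\cdots\hat D^kW^k$. Then
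\[
\E\{B_{ii}^l\mid\hat D^{k-1}\}=\sum_j\E\{T_{ij}^2\}(\hat D^{k-1}_{jj})^2,\qquad
\Var B_{ii}^l\ge v\sum_j(\E T_{ij}^2)^2\ge v\sum_j(\E T_{ij})^4 .
\]
Since $\E T=\mu^{l-k}W^l\cdots W^k$, averaging over the weights gives
\begin{equation}\label{excess}
\E\tr(\hat M^L)^2\ge1+Lv+v^2\mu^{4(l-k)}\,\E\kappa(W^l\cdots W^k).
\end{equation}
In the actual network $\E|z^s|_n\le Ca$ for all $s$. As $\tanh'$ is bounded and Lipschitz,
\[
(ac)^{-4L}\,\E\tr(M_n^L)^2=\E\tr(\hat M^L)^2+O(a)
\]
uniformly in $n$. On the other hand, $r_s\le Ca^2$, and the variances of measures with mean 1 add under $\boxtimes$. Therefore $(ac)^{-4L}\int\lambda^2d\nu_{M^L}=1+Lv+O(a)$.

By (\ref{excess}), for small $a$ the expected second moment of $\nu_{M_n^L}$ does not converge to that of $\nu_{M^L}$. The supports are uniformly bounded, so this excludes convergence in probability.
\end{proof}

\section{Auxiliary Results}

The graphs in this section are finite and may have loops and multiple edges. A \emph{bridge} is an edge whose deletion disconnects a connected graph. A graph is \emph{2-edge-connected} if it is connected and has no bridge. We call an edge \emph{removable} if the graph is 2-edge-connected after its deletion.

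If every edge $e=(v,w)$ of $G$ carries an $n\times n$ matrix $A_e$, we put
\begin{equation}\label{tG}
t(G)=n^{-1}\sum_{\{i_v\}}\ \prod_{e=(v,w)}(A_e)_{i_vi_w},
\end{equation}
where each vertex index $i_v$ runs over $1,\dots,n$. A weight at a vertex is regarded as a loop carrying a diagonal matrix. Given marked vertices $v_1,\dots,v_k$, not necessarily distinct, $t_{i_1\dots i_k}(G)$ denotes the same sum without the factor $n^{-1}$, restricted to $i_{v_a}=i_a$. A single marked vertex is called the \emph{root}.

Our first result describes one layer. It extends \cite[Theorem 3.1]{Pa22}, for bounded $R$, from Haar to structured matrices.

\begin{theorem}\label{t:ind}
Let $n\to\infty$ along any sequence. Let $H,x,R$ be deterministic and such that:
\begin{itemize}
\item[(a)] $H$ is orthogonal and $\kappa(H)\to0$;
\item[(b)] $x\in\mathbb R^n$ is regular and $|x|_n^2\to r\ge0$;
\item[(c)] $R\ge0$, $\sup_n\|R\|<\infty$, and $\nu_R$ converges weakly to a measure $\nu$.
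\end{itemize}
Let $W=H\Pi$ with a uniform signed permutation $\Pi$, and let $y_j=(Wx)_j+b_j$, where the $b_j$ are independent copies of $b$, independent of $\Pi$. Let $\psi$ be a bounded Borel function that is almost surely continuous at $Y(r)$, and let $\nu_K$ be the law of $\psi(Y(r))^2$. Put $D=\diag(\psi(y))$ and $M=DWRW^TD$. Then for every continuous $f$ and every $\eta>0$,
\begin{equation}\label{fast}
\Prob\Big\{\Big|\tr f(M)-\int f\,d(\nu_K\boxtimes\nu)\Big|>\eta\Big\}=O(n^{-2}).
\end{equation}
\end{theorem}

\begin{proof}
The spectra are uniformly bounded, so we may take $f(\lambda)=\lambda^p$. Put $B=WRW^T$ and
\[
T(g,y)=\tr(\diag(g(y))B)^p .
\]
We have to study $T(\psi^2,y)$. We may pass to subsequences freely, because a sequence is $O(n^{-2})$ if each of its subsequences has a further subsequence with this property.

\emph{Step 1: reductions.} Enclose $\psi^2$ between uniformly bounded functions $g_-\le\psi^2\le g_+$, each with two bounded derivatives, such that $\E(g_+-g_-)(Y(r))$ is small. Then
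\[
|T(\psi^2,y)-T(g_+,y)|\le Cn^{-1}\sum_j(g_+-g_-)(y_j).
\]
The right side is a statistic of the same type with $p=1$ and $R=I$. The moments of $\nu_K\boxtimes\nu$ are polynomials in those of the factors. It therefore suffices to treat $T(g,y)$ for $g\ge0$ in $C_b^2$.

For such $g$, replacing $x$ by $x'$ changes $T$ by at most $C|x-x'|_n$. By regularity, and passing to a subsequence along which the truncated norms converge, we may assume that the coordinates of $x$ are uniformly bounded.

\emph{Step 2: concentration.} Write $w=\Pi x$, so that $w_j=s_jx_{\sigma(j)}$ with independent signs $s_j$ and a uniform permutation $\sigma$. For fixed $B$ we have $|\partial T/\partial y_i|\le C/n$, and hence $\|\nabla_wT\|^2\le C/n$. By the Schwarz inequality for the Hilbert--Schmidt norm, the second derivative of $T$ in a direction $\Delta w$ is at most $C\|\Delta w\|^2/n$.

A flip of $s_j$, or an exchange of $\sigma(j)$ and $\sigma(k)$, changes at most two coordinates of $w$, by a bounded amount. It changes $B$ by a bounded matrix of rank at most 4. So it changes $T$ by at most
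\[
C\big(|\partial T/\partial w_j|+|\partial T/\partial w_k|+n^{-1}\big),
\]
with $k=j$ for a flip. Resampling $b_j$ changes $T$ by at most $C/n$. Thus $\mathcal D(T)\le C/n$ in the notation of Proposition \ref{p:facts}(iv), and $\Var T\le C/n$.

Put $T^\circ=T-\E T$. All the moves are reversible, and $(\alpha^2-\beta^2)^2\le2(\alpha^2+\beta^2)(\alpha-\beta)^2$. Hence
\[
\Var\{(T^\circ)^2\}\le\E\mathcal D((T^\circ)^2)\le4\E\{(T^\circ)^2\mathcal D(T)\}\le Cn^{-2}.
\]
This gives $\E(T^\circ)^4=O(n^{-2})$. It remains to find the limit of $\E T$. Truncating $b$ at level $A$ changes $\E T$ by at most $C\,\Prob\{|b|>A\}$, so we may assume that $b$ is bounded.

\emph{Step 3: decoupling.} Let $\hat y_j=|x|_n\gamma_j+b_j$, with new independent standard Gaussian variables $\gamma_j$. We claim that
\begin{equation}\label{dec}
\E T(g,y)-\E T(g,\hat y)\to0 .
\end{equation}
First let $g$ be a polynomial. Condition on $\sigma$ and the biases, let $x',R'$ be the permuted $x,R$, and put $\mathsf S=\diag(s)$. Then $T(g,y)$ is a finite sum of terms
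\[
\tr\prod_{a=1}^p\diag(c_az^{m_a})\,H\mathsf SR'\mathsf SH^T,\qquad z_i=\sum_jH_{ij}s_jx'_j,
\]
with bounded vectors $c_a$. Such a term has the form (\ref{tG}). Its graph is a cycle of length $3p$, with $m_a$ pendant edges carrying $H$ at the vertex of the $a$th diagonal factor. There is one sign at each leaf and one at each of $2p$ vertices of the cycle.

Average over the signs by the moment-cumulant formula. The result is a sum over the partitions without singletons of the vertices that carry signs. Each block is merged into one vertex and weighted by a cumulant of $s_1$. Every resulting graph is 2-edge-connected, since the image of the cycle is, and every other vertex is joined to that image by at least two edges.

Suppose that some block contains a leaf and is not a pair of leaves. Then the block either meets the cycle or has at least three leaves, and in both cases the edge of that leaf is removable. By Lemma \ref{l:edge}, the contribution is $O(\kappa(H)^{1/4})$.

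Each remaining partition is the union of a partition of the $2p$ signs on the cycle and a pairing of the leaves. Summing over the index of a pair of leaves produces a chord, possibly a loop, that carries $W\diag(x^2)W^T$. Chords are removable. By Lemmas \ref{l:edge} and \ref{l:flat}, we can replace these matrices one at a time by $|x|_n^2I$, with an error whose average over $\sigma$ is $O(\kappa(H)^{1/4})$. The sum over pairings is now Wick's formula for the vector $\{|x|_n\gamma_j\}$, and the sum over the other partitions is the average over $\mathsf S$. This proves (\ref{dec}) for polynomials.

The case $p=1$, $R=I$ shows that the mean empirical law of $y$ converges with all moments to the law of $Y(r)$. The same is true for $\hat y$. For a polynomial $P$, H\"older's inequality gives
\[
|\E T(g,y)-\E T(P,y)|\le p\|R\|^p\,\|g-P\|_p\max(\|g\|_p,\|P\|_p)^{p-1},
\]
where the norms refer to the mean empirical law, and likewise for $\hat y$. Polynomials are dense in $L^p$ of the law of $Y(r)$, so (\ref{dec}) holds for $g\in C_b^2$.

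\emph{Step 4: the independent model.} The matrix $\hat K=\diag(g(\hat y))$ has bounded i.i.d.\ entries and is independent of $B$. To prove that $\hat K$ and $B$ are asymptotically free under the trace $\E\tr$, it suffices to check that
\[
\E\tr X_1B_1\cdots X_qB_q\to0,\qquad X_a=\hat K^{k_a}-\E\hat K^{k_a},\quad B_a=B^{m_a}-(\tr R^{m_a})I .
\]
Averaging over $\hat K$ gives a sum, with bounded coefficients, over the quotients of a $q$-cycle by partitions without singletons. These graphs are 2-edge-connected and all their degrees are at least 4. So the last ear in Proposition \ref{p:facts}(ii) has no interior vertex, that is, it is a removable edge. It carries some $B_a$, and Lemmas \ref{l:edge} and \ref{l:flat} bound the contribution by $C\kappa(H)^{1/4}$. Hence $\E T(g,\hat y)$ tends to the $p$th moment of the required free convolution.
\end{proof}

We turn to deterministic weights. For deterministic numbers $u_i=u_{i,n}$, we write $u_i\simeq c$ if they are uniformly bounded and $n^{-1}\sum_i|u_i-c|\to0$. This relation is preserved by sums and products.

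\begin{theorem}\label{t:poly}
Let the deterministic orthogonal matrices $W^l$ satisfy (\ref{prod}). Let the $\tilde x^0_j$ be i.i.d., bounded and centered, with variance $\tilde r_0$. Let the $\tilde b^l_j$ be i.i.d.\ copies of a bounded variable $\tilde b$, independent of $\tilde x^0$. Given polynomials $P_1,\dots,P_{L-1}$, define
\[
\begin{gathered}
\tilde z^l=W^l\tilde x^{l-1},\qquad\tilde y^l=\tilde z^l+\tilde b^l,\qquad\tilde x^l=P_l(\tilde y^l)-\E P_l(\tilde y^l),\\
\tilde Y^l=\sqrt{\tilde r_{l-1}}\,\gamma+\tilde b,\qquad\tilde r_l=\Var P_l(\tilde Y^l).
\end{gathered}
\]
Then:

(i) $\E P(\tilde y_i^l)\simeq\E P(\tilde Y^l)$ for every polynomial $P$;

(ii) with probability 1, the normalized traces of all monomials in the matrices $[\tilde y^l]_l$ of (\ref{bracket}) converge to the mixed moments of free variables distributed as the $\tilde Y^l$.

If the $\tilde x^0_j$ are Gaussian instead of bounded, the same holds with (\ref{prod}) assumed only for $k\ge2$.
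\end{theorem}

The proof uses \emph{colored graphs}. Each vertex $v$ has a color $c(v)\in\{0,\dots,L\}$, and an edge $(v,w)$ carries the orthogonal matrix $U_{c(v)}U_{c(w)}^T$. The orientation of the edges is then immaterial. Condition (\ref{prod}) says that
\[
\delta_n:=\max_{k\ne l}\kappa(U_lU_k^T)^{1/4}\to0 .
\]
Two vertices are \emph{linked} if they cannot be separated by deleting at most two edges. This is an equivalence relation.

A \emph{field} is a random vector with a color, built in finitely many steps as follows. The initial fields are $\tilde x^0$, of color 0, the $\tilde b^l$, of color $l$, and the constant vectors, of any color. We may form linear combinations and coordinatewise products of fields of one color, and we may center a field. We may also apply $W^{l+1}$ to a centered field of color $l$, which gives a field of color $l+1$. All vectors in the theorem are fields.

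\begin{proof}[Proof of Theorem \ref{t:poly}]
(i) Suppose that $\E|\tilde x^{l-1}|_n^2\to\tilde r_{l-1}$, which is true for $l=1$. The mean of $\tilde z_i^l$ is zero. For $k\ge2$, its $k$th cumulant is a fixed linear combination of sums $t_i(G')$. Here $G'$ consists of a root of color $l$, joined to the $k$ marks of a graph $G$ given by Lemma \ref{l:cum} for $\tilde x^{l-1}$. Every bridge of $G$ separates marks, so $G'$ is 2-edge-connected.

By Lemma \ref{l:col}, $\Var\tilde z_i^l\simeq c$ for some constant $c$. Since $|\tilde z^l|_n=|\tilde x^{l-1}|_n$, we have $c=\tilde r_{l-1}$. For $k\ge3$, take the median of three marks in a spanning tree of $G$. It is joined to the root by three edge-disjoint paths, and its color is less than $l$. By Lemma \ref{l:col}, the $k$th cumulant is $\simeq0$.

Moments are polynomials in cumulants, and $\tilde b^l$ is independent of $\tilde z^l$. This proves (i) for the layer $l$. In particular $\Var P_l(\tilde y_i^l)\simeq\tilde r_l$, so the induction continues.

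(ii) Let $X^a$ be fields of colors $l_a$, and put $\Theta=\mathrm{Tr}\,[X^1]_{l_1}\cdots[X^p]_{l_p}$. This is a sum over a colored cycle $v_1,\dots,v_p$, with the weight $X^a$ at $v_a$. By Proposition \ref{p:facts}(iii) and Lemma \ref{l:cum}, the $k$th cumulant of $\Theta$ is a fixed linear combination of sums $nt(G)$. Each $G$ is connected and is made of $k$ such cycles, to which graphs from Lemma \ref{l:cum} are attached at their marks.

Each side of a bridge of $G$ contains a mark, and hence a whole cycle. So the tree in Proposition \ref{p:facts}(i) has at most $k$ leaves, and for $k\ge2$ the cumulant is $O(n^{k/2})$. Thus $\Theta/n$ has fourth central moment $O(n^{-2})$, and it suffices to find the limits of the expectations.

Let $l_a\ne l_{a+1}$ for $a<p$, and let $X^a=Q_a(\tilde y^{l_a})-\E Q_a(\tilde y^{l_a})$ with polynomials $Q_a$. By (i) and H\"older's inequality, centering by the constants $\E Q_a(\tilde Y^{l_a})$ instead changes $\E\Theta/n$ by $o(1)$. So freeness will follow if $\E\Theta/n\to0$.

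The graphs for $\E\Theta$ come from partitions of $\{1,\dots,p\}$ without singletons, with one connected graph attached along each block. They are 2-edge-connected. Fix one of them, and write $a\sim a'$ if $v_a$ and $v_{a'}$ are linked or equal.

If $a,a'$ lie in one block, then $a\sim a'$. Indeed, a cut separating $v_a$ from $v_{a'}$ contains two edges of the cycle and one edge of the attached graph. So no class of $\sim$ is a singleton.

The classes also do not cross. Suppose that $a_1<a_2<a_3<a_4$, with $a_1\sim a_3$ and $a_2\sim a_4$. A cut of at most two edges separating $v_{a_1}$ from $v_{a_2}$ would separate $\{v_{a_1},v_{a_3}\}$ from $\{v_{a_2},v_{a_4}\}$. It would then contain four edges of the cycle, which is impossible.

A noncrossing partition has a class that is an interval. Hence $a\sim a+1$ for some $a<p$. These two vertices have different colors, so $|t(G)|\le\delta_n$ by Lemma \ref{l:col}.

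If $\tilde x^0$ is Gaussian, then $\tilde z^1$ has i.i.d.\ Gaussian coordinates. We take it as an initial field of color 1. The color 0 then never occurs, and the proof is otherwise unchanged.
\end{proof}

We now collect the known results used above, and then prove the lemmas.

\begin{proposition}\label{p:facts}
(i) \cite[Theorem 6]{MS12} If $G$ is 2-edge-connected, then $|t(G)|\le\prod_e\|A_e\|$. If $G$ is connected and the tree obtained by contracting all edges other than bridges has $k\ge2$ leaves, then $n|t(G)|\le n^{k/2}\prod_e\|A_e\|$.

(ii) \cite{Ro} A 2-edge-connected graph can be built from any one of its vertices by successively adding ears. An ear is a path whose ends, possibly equal, are already present and whose interior vertices are new. All the intermediate graphs are 2-edge-connected.

(iii) \cite{LS} Consider $k$ products of random variables. Their joint cumulant equals the sum, over those partitions of the set of all factors that connect the $k$ products, of the product of the joint cumulants of the blocks. The case $k=1$ is the moment-cumulant formula.

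(iv) Let $f$ be a bounded function of independent uniform signs $s_j$, a uniform permutation $\sigma$ and independent variables $b_j$. Then $\Var f\le\E\mathcal D(f)$, where
\[
\mathcal D(f)=\sum_j(\Delta_jf)^2+\frac1n\sum_{j<k}(\Delta_{jk}f)^2+\sum_j\E'(\Delta'_jf)^2 .
\]
The three differences correspond to flipping $s_j$, exchanging $\sigma(j)$ and $\sigma(k)$, and resampling $b_j$, and $\E'$ averages over the new value of $b_j$. This combines the Efron--Stein inequality with the spectral gap $2/n$ of random transpositions \cite{DS}.

(v) \cite{Be} For probability measures on $[0,\infty)$ we have $(\mu\boxtimes\nu)(\{0\})=\max(\mu(\{0\}),\nu(\{0\}))$. Every positive atom of $\mu\boxtimes\nu$ is a product of atoms of $\mu$ and $\nu$.
\end{proposition}

\begin{lemma}\label{l:edge}
(i) If $G$ is rooted and 2-edge-connected, then $|t_i(G)|\le\prod_e\|A_e\|$ for every $i$.

(ii) If $e_0$ is a removable edge of $G$, then
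$|t(G)|\le\kappa(A_{e_0})^{1/4}\prod_{e\ne e_0}\|A_e\|$.
\end{lemma}

\begin{proof}
(i) Glue $2m$ copies of $G$ at the root. Proposition \ref{p:facts}(i) gives $\sum_it_i(G)^{2m}\le n\prod_e\|A_e\|^{2m}$. Now let $m\to\infty$.

(ii) Let $e_0=(v,w)$ and fix $i_v=i$. The edge $e_0$ becomes a weight at $w$, of norm $\max_j|(A_{e_0})_{ij}|$. Apply (i) to $G-e_0$ with this weight and with root $v$. Then average over $i$, using $n^{-1}\sum_i\max_j|A_{ij}|\le\kappa(A)^{1/4}$.
\end{proof}

\begin{lemma}\label{l:flat}
Let $W=H\Pi$ as in Theorem \ref{t:ind}, with $n\ge4$, and let $R$ be a deterministic symmetric matrix. Then, with an absolute constant $C$,
\[
\E\,\kappa\big(WRW^T-(\tr R)I\big)\le C\|R\|^4\kappa(H).
\]
\end{lemma}

\begin{proof}
We may assume that $\tr R=0$ and $\|R\|\le1$. The matrix $N=(H_{ij}^2)$ is doubly stochastic, so $\|N\|=1$, and $\|N\|_{HS}^2=n\kappa(H)$. Put $R'_{jm}=R_{\sigma(j)\sigma(m)}$ and $d_j=R'_{jj}$. Then
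\[
(WRW^T)_{ik}=\sum_{j\ne m}H_{ij}H_{km}R'_{jm}s_js_m+\sum_jH_{ij}H_{kj}d_j .
\]
Given $\sigma$, the first sum has variance at most $2(NEN^T)_{ik}$. Here $E=((R'_{jm})^2)$ is symmetric with row sums at most 1, so $\|E\|\le1$. By Bonami's lemma \cite[Chapter 9]{OD}, the fourth moment of a quadratic polynomial in signs is at most 81 times the square of its second moment. The sum of these fourth moments over $i,k$ is therefore at most $C\|NEN^T\|_{HS}^2\le Cn\kappa(H)$.

For the second sum we use $|d_j|\le1$ and $\sum_jd_j=0$. These give
\[
\E\{d_m\mid d_1,\dots,d_{m-1}\}=-\frac{d_1+\dots+d_{m-1}}{n-m+1}.
\]
Hence $\E d_1^3d_2$ and $\E d_1^2d_2d_3$ are $O(n^{-1})$, and $\E d_1d_2d_3d_4=O(n^{-2})$. Expanding the fourth power and using $(\sum_j|a_j|)^2\le n\sum_ja_j^2$, we obtain $\E(\sum_ja_jd_j)^4\le C(\sum_ja_j^2)^2$. With $a_j=H_{ij}H_{kj}$, the sum over $i,k$ is at most $C\|NN^T\|_{HS}^2\le Cn\kappa(H)$.
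\end{proof}

\begin{lemma}\label{l:col}
Let $G$ be a rooted 2-edge-connected colored graph. Then $|t_i(G)|\le1$. Moreover, either $t_i(G)=1$ for all $i$ and $n$, or $n^{-1}\sum_i|t_i(G)|\le\delta_n$ for all $n$. The second alternative holds if $G$ has two linked vertices of different colors.
\end{lemma}

\begin{proof}
The first bound is Lemma \ref{l:edge}(i). For the rest we use induction on the number of edges. A single vertex has $t_i=1$. Otherwise, build $G$ from its root and consider the last ear.
\begin{itemize}
\item If the ear has an interior vertex, sum over its index. By orthogonality, its two edges merge into one edge of the prescribed form.
\item If the ear is a loop, it contributes the factor 1 and can be deleted.
\item If the ear is an edge between distinct vertices of one color, it carries $I$ and can be contracted.
\end{itemize}
These operations preserve $t_i$ and 2-edge-connectivity. They also preserve a linked pair of different colors. Indeed, neither vertex of such a pair has degree 2, the two are not merged, and the least size of a cut between them does not decrease. So the induction hypothesis applies.

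In the remaining case the ear is a removable edge between different colors. Put the weight $\operatorname{sign}t_i(G)$ at the root and apply Lemma \ref{l:edge}(ii). This gives the second alternative.
\end{proof}

\begin{lemma}\label{l:cum}
For fields $X^1,\dots,X^k$, the joint cumulant of $X^1_{i_1},\dots,X^k_{i_k}$ is a finite sum $\sum_Gc_G\,t_{i_1\dots i_k}(G)$, in which the graphs and the coefficients do not depend on $n$ or on the indices. Each $G$ is a connected colored graph whose $a$th mark has the color of $X^a$. No color in $G$ exceeds the largest color of the $X^a$, and every bridge of $G$ has a mark on each side.
\end{lemma}

\begin{proof}
For the initial fields, graphs with one vertex suffice, by independence. We check that the assertion survives when the family of fields is enlarged by one operation.

Linear combinations are handled by multilinearity. Centering replaces the first cumulant by zero and leaves the others unchanged.

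For products we use Proposition \ref{p:facts}(iii). Each term is a union of graphs that are already available, in which the marks belonging to one product are identified. This union is connected. A bridge of the union is a bridge of one of its pieces, so it has a mark on each side.

Finally, let an argument be $W^{l+1}X$ with $X$ centered. For $k=1$ the cumulant is zero. For $k\ge2$, multilinearity attaches a new edge at the corresponding mark and moves the mark to the other end of this edge, which has color $l+1$. The new edge separates this mark from the others, and the old bridges still separate marks. We do this for each such argument in turn.
\end{proof}

The last lemma concerns the $S$-transform, which is multiplicative under $\boxtimes$ \cite{MS17}. For a compactly supported probability measure $\nu$ on $[0,\infty)$ and $0<u<1-\nu(\{0\})$, it is given by
\begin{equation}\label{S}
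S_\nu(-u)=\frac{w(1-u)}u,\qquad\text{where $w>0$ solves}\quad\int\frac{w\lambda}{1+w\lambda}\,\nu(d\lambda)=u .
\end{equation}
The lemma is essentially contained in \cite{Ka,HM}; we include its short proof.

\begin{lemma}\label{l:S}
Let $\nu$ be a probability measure on $(0,\Lambda]$.

(i) The function $1/S_\nu(-u)$ takes values in $(0,\Lambda]$. It is continuous in $u\in(0,1)$ and weakly continuous in $\nu$. It is nonincreasing in $u$, and strictly decreasing unless $\nu$ is a point mass.

(ii) Let $\nu$ be supported in $[\eps,\Lambda]$ with $\eps>0$, and let $\beta_t=(1-t)\delta_0+t\delta_1$. Then $\nu\boxtimes\beta_t=(1-t)\delta_0+t\mu$, where $\mu$ is supported in $[\eps,\Lambda]$ and
\[
t\int\log\lambda\,\mu(d\lambda)=-\int_0^t\log S_\nu(-u)\,du .
\]
\end{lemma}

\begin{proof}
(i) The integral in (\ref{S}) is continuous in $(w,\nu)$ and strictly increasing in $w$, which gives the continuity. By (\ref{S}), $1/S_\nu(-u)$ is the mean of $\lambda$ under the probability measure proportional to $(1+w\lambda)^{-1}\nu(d\lambda)$. Its derivative in $w$ is minus the covariance, under this measure, of the strictly increasing functions $\lambda$ and $\lambda/(1+w\lambda)$.

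(ii) The measure $\mu$ is the law of the compression of an operator with law $\nu$ by a free projection of trace $t$. This gives the claim on its support. Since $S_{\beta_t}(-u)=(1-u)/(t-u)$, multiplicativity and (\ref{S}) yield $S_\mu(-u)=S_\nu(-tu)$. Now apply (\ref{S}) to $\mu$ and use $\int_0^1\log\frac{1-u}u\,du=0$:
\[
\int_0^1\log S_\mu(-u)\,du=\int\mu(d\lambda)\int_0^\infty\frac{\lambda\log w}{(1+w\lambda)^2}\,dw=-\int\log\lambda\,\mu(d\lambda).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AF} G. W. Anderson, B. Farrell, Asymptotically liberating sequences of random unitary matrices. Adv. Math. 255 (2014).
\bibitem{Au} B. Au, G. C\'ebron, A. Dahlqvist, F. Gabriel, C. Male, Freeness over the diagonal for large random matrices. Ann. Probab. 49 (2021).
\bibitem{BLM} M. Bayati, M. Lelarge, A. Montanari, Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab. 25 (2015).
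\bibitem{Be} S. T. Belinschi, The atoms of the free multiplicative convolution of two probability distributions. Integral Equations Operator Theory 46 (2003).
\bibitem{CH} B. Collins, T. Hayase, Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. Comm. Math. Phys. 397 (2023); arXiv:2103.13466.
\bibitem{Da} B. Dadoun, S. Hayou, H. Salam, M. E. A. Seddik, P. Youssef, On the stability of the Jacobian matrix in deep neural networks. arXiv:2506.08764.
\bibitem{DS} P. Diaconis, M. Shahshahani, Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete 57 (1981).
\bibitem{DLS} R. Dudeja, Y. M. Lu, S. Sen, Universality of approximate message passing with semirandom matrices. Ann. Probab. 51 (2023); arXiv:2204.04281.
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky, L. Pesenti, Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
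\bibitem{HM} U. Haagerup, S. M\"oller, The law of large numbers for the free multiplicative convolution. In: Operator Algebra and Dynamics, Springer, 2013.
\bibitem{HJ} B. Hanin, T. Jiang, Global universality of singular values in products of many large random matrices. arXiv:2503.07872.
\bibitem{HP} B. Hanin, G. Paouris, Non-asymptotic results for singular values of Gaussian matrix products. Geom. Funct. Anal. 31 (2021); arXiv:2005.08899.
\bibitem{Ka} V. Kargin, Lyapunov exponents of free operators. J. Funct. Anal. 255 (2008).
\bibitem{LS} V. P. Leonov, A. N. Shiryaev, On a method of calculation of semi-invariants. Theory Probab. Appl. 4 (1959).
\bibitem{MS12} J. A. Mingo, R. Speicher, Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal. 262 (2012); arXiv:0909.4277.
\bibitem{MS17} J. A. Mingo, R. Speicher, Free Probability and Random Matrices. Springer, 2017.
\bibitem{Ne} C. M. Newman, The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys. 103 (1986).
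\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions. Cambridge University Press, 2014.
\bibitem{Pa20} L. Pastur, On random matrices arising in deep neural networks. Gaussian case. arXiv:2001.06188.
\bibitem{Pa22} L. Pastur, Eigenvalue distribution of large random matrices arising in deep neural networks: orthogonal case. J. Math. Phys. 63 (2022).
\bibitem{PS} L. Pastur, V. Slavin, On random matrices arising in deep neural networks: general i.i.d.\ case. Random Matrices Theory Appl. 12 (2023).
\bibitem{PSG} J. Pennington, S. S. Schoenholz, S. Ganguli, The emergence of spectral universality in deep networks. AISTATS 2018; arXiv:1802.09979.
\bibitem{Ro} H. E. Robbins, A theorem on graphs, with an application to a problem of traffic control. Amer. Math. Monthly 46 (1939).
\bibitem{Tu} G. H. Tucci, Limits laws for geometric means of free random variables. Indiana Univ. Math. J. 59 (2010).
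\bibitem{TCSV} A. M. Tulino, G. Caire, S. Shamai, S. Verd\'u, Capacity of channels with frequency-selective and time-selective fading. IEEE Trans. Inform. Theory 56 (2010).
\bibitem{WZF} T. Wang, X. Zhong, Z. Fan, Universality of approximate message passing algorithms and tensor networks. Ann. Appl. Probab. 34 (2024); arXiv:2206.13037.
\bibitem{Ya} G. Yang, Tensor programs III: neural matrix laws. arXiv:2009.10685.
\end{thebibliography}

\end{document}
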